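# Rescaling the Tail Order

Claude

*Autonomous unpublished manuscript*

### Order-Preserving Maps, Analyticity, and Preference Reversals

**Abstract.** The tail order compares loss distributions by eventual dominance of their moments. For distributions on a compact interval $[a,b]\subset(0,\infty)$, we determine which continuous, strictly increasing, positive changes of scale $\varphi$ preserve it. The general criterion is based on approximating the powers of $\varphi$ by polynomials with non-negative coefficients. It forces $\varphi$ to be real-analytic outside a countable set, and we identify the exceptional sets that occur. A scale that is real-analytic on $[a,b]$ preserves the order exactly if it is a monomial or its elasticity $x\varphi'(x)/\varphi(x)$ has a positive derivative throughout $(a,b]$.

We also show that real-analytic scales with positive derivative never reverse a strict preference, whereas $C^\infty$ diffeomorphisms can. Multiplication by a constant is the only change of scale that leaves the Nash equilibria of all tail-ordered games unchanged.

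## 1 Introduction

In the distribution-valued games of [Ras15, Bür21], a player prefers one loss distribution to another if its moments are eventually smaller. To use this *tail order*, one must first express losses as numbers. One may include or omit a fixed cost, record a damaged area or its diameter, or apply a utility function. This paper asks which such changes of scale respect the players' preferences.

For finitely supported distributions the tail order is lexicographic, so the scale is irrelevant. However, [Bür21] constructs comparable distributions whose distribution functions cross infinitely often, and for such pairs the scale can matter. We will see that adding a positive fixed cost preserves all preferences, but subtracting one does not. The scale $\sqrt x$ does not preserve the order, but $\sqrt x+c$ does for every $c>0$.

The main contribution is a characterization of all order-preserving scales (Theorem 3.11), where scales are assumed only to be continuous, strictly increasing and positive. From it we obtain a differential criterion for analytic scales (Theorem 3.12), and analyticity outside a countable set in general (Theorem 3.13). Section 4 examines when a preference can even be reversed, and Section 5 applies the results to games.

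#### Related Work

The tail order is due to Rass et al. [Ras15, RKS16]. The closest earlier work is [Bür21] and its continuation [BEW22]. These show that the order is antisymmetric but not total for compact supports in $(0,\infty)$, and that eventual dominance of distribution functions is sufficient but not necessary for comparability. Changes of variable appear in [BEW22, Remark 12], for classes of densities with finitely many crossings, and [RKS+21] works within such a class. We know of no earlier study of the maps that preserve the full order.

Preservers of moment sequences are classified in [BGKP22], but there the map acts on the entries of the sequence, not on the underlying variable. De Angelis [DeA03] characterized the polynomials whose large powers have positive coefficients; see also [BE15, TT17]. Strict convexity in logarithmic coordinates already appears in that theory [DeA94], and the saddle-point estimate in Lemma 3.5 is a local version of the classical method used there. Our scales need not be power series, and their regularity has to be derived. The constructions in Section 3.3 add ever smaller pieces ever closer to an endpoint, as do Epperlein's example in [Bür21] and the examples in [BEW22].

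## 2 Mathematical Preliminaries: Measures and Moments

Fix $0<a<b$, let $\mathbb N=\{1,2,\dots\}$, and let $\mathcal D_{[a,b]}$ be the set of Borel probability measures on $[a,b]$. Signed measures are finite and, unless stated otherwise, supported in $[a,b]$. We write $\|\mu\|$ for the total variation and $m_k(\mu)=\int x^k\,d\mu$ for the moments. The *top* of $\mu\ne0$ is the largest point of its support. We call $\mu$ *eventually non-negative* if $m_k(\mu)\ge0$ for all large $k$.

The tail order is given by
$$P\preccurlyeq Q\ :\Longleftrightarrow\ Q-P\text{ is eventually non-negative}.$$
It is a partial order [BEW22, Corollary 4], and $\prec$ denotes its strict part.

"Analytic" means real-analytic; on a closed interval it includes the endpoints. We use two classical results.

**Theorem 2.1** (Müntz–Szász, see [BEW22, Theorem 2]). *If $0<u<v$ and $\Lambda\subseteq\mathbb N$ satisfies $\sum_{k\in\Lambda}1/k<\infty$, then the span of $\{x^k:k\in\Lambda\}$ is not dense in $C[u,v]$. Hence some signed measure $\nu\neq0$ on $[u,v]$ has $m_k(\nu)=0$ for all $k\in\Lambda$.*

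**Theorem 2.2** (Bounded moments, [MR53]). *Let $f$ be integrable on a bounded interval $[1,v]$, and let $\Lambda\subseteq\mathbb N$ satisfy $\sum_{k\in\Lambda}1/k=\infty$. If the integrals $\int_1^v x^kf(x)\,dx$, $k\in\Lambda$, are bounded, then $f=0$ almost everywhere.*

**Lemma 2.3.** *Let $\mu$ have top $\tau$, let $a<r<\tau$, and put $\Lambda=\{k\in\mathbb N:|m_k(\mu)|\le r^k\}$. Then $\sum_{k\in\Lambda}1/k<\infty$.*

*Proof.* Let $T(x)=\mu((x,b])$. By Fubini's theorem,
$$m_k(\mu)=a^km_0(\mu)+k\int_a^bx^{k-1}T(x)\,dx.$$
For $k\in\Lambda$ this gives $\left|\int_r^b(x/r)^k\,T(x)x^{-1}\,dx\right|\le1+2\|\mu\|$. If the sum diverged, Theorem 2.2 and right-continuity would give $T=0$ on $[r,b]$. This contradicts $\tau>r$. ∎

## 3 Order-Preserving Changes of Scale

### 3.1 Definitions and Basic Properties

**Definition 3.1.** A *scale* is a continuous, strictly increasing map $\varphi:[a,b]\to(0,\infty)$. We write $\varphi P$ for the image of $P$ under $\varphi$. The scale is *admissible* if
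$$P\preccurlyeq Q\ \Longrightarrow\ \varphi P\preccurlyeq\varphi Q\qquad\text{for all }P,Q\in\mathcal D_{[a,b]}.$$
A *monomial* is a map $\gamma x^d$ with $\gamma>0$ and $d\in\mathbb N$. Where $\varphi$ is differentiable, its *elasticity* is $\operatorname{el}_\varphi(x)=x\varphi'(x)/\varphi(x)$.

Every signed measure of total mass zero is a positive multiple of some $Q-P$. So $\varphi$ is admissible if and only if every eventually non-negative $\mu$ of mass zero satisfies $\int\varphi^n\,d\mu\ge0$ for all large $n$. In particular, monomials are admissible.

**Definition 3.2.** For $\tau\in(a,b]$, let $D_n(\tau)$ be the distance in $C[a,\tau]$ from the power $\varphi^n$ to the cone of polynomials with non-negative coefficients. We consider two conditions.

- $(A_\tau)$: $\ \limsup_{n\to\infty}D_n(\tau)^{1/n}<\varphi(\tau)$.
- $(B)$: Whenever $\varphi$ equals a monomial on an interval $[u,v]$ with $u<v$, it equals that monomial on $[a,v]$.

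Neither these conditions nor admissibility change when $\varphi$ is multiplied by a positive constant.

For fixed $\tau$ we use logarithmic coordinates:
$$h(t)=\log\frac{\varphi(\tau e^t)}{\varphi(\tau)},\qquad t\in[t_0,0],\quad t_0=\log(a/\tau).$$
The function $h$ is strictly increasing with $h(0)=0$, and $h'(t)=\operatorname{el}_\varphi(\tau e^t)$ where defined. Condition $(A_\tau)$ says that there are $c>0$ and finite sums $p_n(t)=\sum_{k\ge0}w_{n,k}e^{kt}$ with $w_{n,k}\ge0$ such that, for all large $n$,
$$|e^{nh(t)}-p_n(t)|\le e^{-cn}\qquad(t_0\le t\le0).\tag{1}$$
For $\mu$ supported in $[a,\tau]$, integrating (1) gives
$$\varphi(\tau)^{-n}\int\varphi^n\,d\mu\ \ge\ \sum_kw_{n,k}\,\tau^{-k}m_k(\mu)-\|\mu\|e^{-cn}.\tag{2}$$

**Lemma 3.3.** *Assume $(A_\tau)$. There is $\theta\in(0,\varphi(\tau))$ such that every eventually non-negative $\mu$ on $[a,\tau]$ satisfies $\int\varphi^n\,d\mu\ge-C_\mu\theta^n$ for some constant $C_\mu$ and all large $n$.*

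*Proof.* Suppose $m_k(\mu)\ge0$ for $k\ge K$. Evaluating (1) at $t_0$ gives
$$\sum_{k<K}w_{n,k}\le e^{-Kt_0}\bigl(e^{nh(t_0)}+e^{-cn}\bigr).$$
By (2), we can take $\theta=\varphi(\tau)\max(e^{h(t_0)},e^{-c})$. ∎

### 3.2 A Sufficient Condition

**Definition 3.4.** The scale is *left-analytic* at $\tau\in(a,b]$ if its restriction to some $[\tau-\delta,\tau]$ extends analytically beyond $\tau$. If in addition $h''(0)>0$, that is, $\operatorname{el}_\varphi'(\tau-)>0$, we call $\tau$ *regular*.

**Lemma 3.5.** *If $\tau$ is regular, then $(A_\tau)$ holds. Moreover, there are $0<\eta<\alpha$ and $C>0$ such that, for large $n$, the weights in (1) can be chosen to vanish for $|k-\alpha n|>\eta n$ and to satisfy*
$$w_{n,k}\ge C^{-1}n^{-1/2}e^{-C|k-\alpha n|}\qquad\text{for }|k-\alpha n|\le\eta n.\tag{3}$$

*Proof.* We define the weights by a contour integral, estimate them at a saddle point, and sum them by the residue theorem.

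*Setup.* Choose $0<\rho<\min(1,|t_0|)$ and $\beta>0$ such that $h|_{[-\rho,0]}$ extends holomorphically to a neighborhood of the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le\rho$, with $\operatorname{Re}h''\ge2\beta$ on the square. Since $h'$ is non-negative and strictly increasing on $[-\rho,0]$, we have $\alpha:=h'(0)>0$.

Put $g(z)=h(z)-\alpha z$. For $u,y\in[-\rho,\rho]$, Taylor's formula gives
$$g(u)\ge0,\qquad\operatorname{Re}g(u+iy)\le g(u)-\beta y^2.\tag{4}$$
Let $L=\beta\rho^2/4$. Choose $r\in(0,\rho)$ with $g\le L$ on $[-r,r]$. Then choose $\eta\in(0,\alpha)$ with $\eta\le2\beta r$ and $\eta r\le L$.

For $|u|\le r$, let $\Gamma_u$ be the polygonal path through $-i\rho,\ u-i\rho,\ u+i\rho,\ i\rho$. On its horizontal parts, (4) gives
$$\operatorname{Re}\bigl(g(z)-\kappa z\bigr)\le-2L\qquad(|\kappa|\le\eta).\tag{5}$$

*The weights.* If $\kappa=k/n-\alpha$ satisfies $|\kappa|\le\eta$, put
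$$w_{n,k}=\frac1{2\pi i}\int_{\Gamma_u}e^{nh(z)-kz}\,dz=\frac1{2\pi i}\int_{\Gamma_u}e^{n(g(z)-\kappa z)}\,dz.$$
This number is independent of $u$, and it is real by symmetry. Since $\eta\le2\beta r$, we can choose $u\in[-r,r]$ with $g'(u)=\kappa$. The vertical part then contributes
$$\frac{e^{n(g(u)-\kappa u)}}{2\pi\sqrt n}\int_{|\xi|\le\rho\sqrt n}\exp\Bigl(n\bigl[g(u+i\xi/\sqrt n)-g(u)-i\kappa\xi/\sqrt n\bigr]\Bigr)\,d\xi.$$
By (4), the integrand is bounded in modulus by $e^{-\beta\xi^2}$. For bounded $\xi$, it equals $e^{-g''(u)\xi^2/2}+o(1)$ uniformly in $u$. So the integral is $\sqrt{2\pi/g''(u)}+o(1)$, uniformly in $u$.

We have $g(u)-\kappa u\ge-r|\kappa|\ge-L$, while the horizontal parts contribute $O(e^{-2Ln})$ by (5). This proves (3).

*Their sum.* Let $K_1=\lceil(\alpha-\eta)n\rceil$ and $K_2=\lfloor(\alpha+\eta)n\rfloor+1$. As $g(0)=g'(0)=0$, there is $v\in(0,r]$ with $g(\pm v)\le\eta v/2$. For $t\in[-v/2,0]$, put
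$$H_j(z)=\frac{e^{nh(z)+K_j(t-z)}}{1-e^{t-z}}\qquad(j=1,2).$$
Summing a finite geometric series gives $p_n(t)=\frac1{2\pi i}\int_{\Gamma_v}(H_1-H_2)\,dz$. Between $\Gamma_{-v}$ and $\Gamma_v$, the only pole of $H_1$ is $z=t$, with residue $e^{nh(t)}$. Hence
$$p_n(t)-e^{nh(t)}=\frac1{2\pi i}\int_{\Gamma_{-v}}H_1\,dz-\frac1{2\pi i}\int_{\Gamma_v}H_2\,dz.$$
On these paths the denominators are bounded away from zero, and $e^{K_jt}\le1$. Apply (4) and (5), with $\kappa=-\eta$ in the first integral and $\kappa=\eta$ in the second. Both integrals are then $O(e^{-n\eta v/2})$, uniformly in $t$.

Finally, $p_n$ and $e^{nh}$ are positive and increasing. On $[t_0,-v/2]$, both are therefore at most $e^{nh(-v/2)}+O(e^{-n\eta v/2})$. This proves (1) for a suitable $c>0$. ∎

**Lemma 3.6.** *Let $\mu$ be eventually non-negative with regular top $\tau$, and let $0<\theta<\varphi(\tau)$. Then $\int\varphi^n\,d\mu\ge\theta^n$ for all large $n$.*

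*Proof.* Take $\varepsilon\in(0,\eta)$ with $\tau e^{-\varepsilon}>a$. The sum of $1/k$ over the integers in $[(\alpha-\varepsilon)n,\alpha n]$ has a positive limit. By Lemma 2.3, for all large $n$ one of these integers satisfies
$$\tau^{-k}m_k(\mu)>e^{-\varepsilon k}\ge e^{-\varepsilon\alpha n}.$$
With the weights of Lemma 3.5, all terms of the sum in (2) are non-negative for large $n$. So (3) gives
$$\varphi(\tau)^{-n}\int\varphi^n\,d\mu\ge C^{-1}n^{-1/2}e^{-(C+\alpha)\varepsilon n}-\|\mu\|e^{-cn}.$$
Taking $\varepsilon$ small enough proves the claim. ∎

In particular, *a scale is admissible if every point of $(a,b]$ is regular.*

### 3.3 Necessary Conditions

**Lemma 3.7.** *An admissible scale satisfies $(A_\tau)$ for every $\tau\in(a,b]$.*

*Proof.* Suppose $(A_\tau)$ fails, and normalize $\varphi(\tau)=1$. For each $\theta\in(0,1)$, there are infinitely many $n$ with $D_n(\tau)>\theta^n$. For these $n$, the Hahn–Banach theorem gives a signed measure $\nu$ on $[a,\tau]$ with
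$$\|\nu\|\le1,\qquad m_k(\nu)\ge0\ \ (k\ge0),\qquad\int\varphi^n\,d\nu<-\theta^n.\tag{6}$$
We may assume that its top is less than $\tau$. To see this, replace $\nu$ by its image under $x\mapsto(1-q)a+qx$, with $q<1$ close to $1$. The powers of this map have non-negative coefficients, and $\varphi^n$ is uniformly continuous, so (6) persists.

Fix $a'\in(a,\tau)$. We choose $\lambda_j,\theta_j,n_j,\nu_j$ recursively for $j\ge1$:

1. Take $0<\lambda_j\le2^{-j}$ with $\lambda_j\le4^{i-j}\lambda_i\theta_i^{n_i}$ for all $i<j$.
2. Let $s_j<1$ be the largest value of $\varphi$ at $a'$ and at the tops of $\nu_1,\dots,\nu_{j-1}$. Take $\theta_j\in(s_j,1)$.
3. Take $n_j\ge j$ and $\nu_j$, with top less than $\tau$, such that (6) holds for $\theta_j$ and $\lambda_j\theta_j^{n_j}\ge js_j^{n_j}$.

Put $\nu=\sum_j\lambda_j\nu_j$ and $\mu=\nu+\delta_{a'}-(1+m_0(\nu))\delta_a$. This measure has mass zero. It is eventually non-negative because $m_k(\mu)\ge(a')^k-2a^k$. However, for $j\ge4$,
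$$\int\varphi^{n_j}\,d\mu\le2s_j^{n_j}-\lambda_j\theta_j^{n_j}+\sum_{i>j}\lambda_i\le2s_j^{n_j}-\tfrac23\lambda_j\theta_j^{n_j}<0.$$
So $\varphi$ is not admissible. ∎

**Lemma 3.8.** *An admissible scale satisfies $(B)$.*

*Proof.* Otherwise, after normalization, $\varphi(x)=x^d$ on some $[u,v]$, but $\varphi(x_0)\ne x_0^d$ for some $x_0<u$. Let $s$ be the sign of $x_0^d-\varphi(x_0)$, and put $\Delta_n=s\,(x_0^{dn}-\varphi(x_0)^n)>0$.

Fix $u<y_0<y_1<\dots<v$ and let
$$\mu_0=s(\delta_{x_0}-\delta_u)+\delta_{y_0}-\delta_u.$$
Choose $K\geq1$ with $m_k(\mu_0)\ge0$ for $k\ge K$. We construct measures $\mu_j$ of mass zero, supported in $\{x_0\}\cup[u,y_j]$, whose moments of order $k\ge K$ remain non-negative.

Given $\mu_{j-1}$, fix $q\in(0,1)$ with $y_jq^3>y_{j-1}$. For $l\ge K$, expanding the following product defines a signed measure $\nu_l$ on $\{y_j,y_jq,y_jq^2,y_jq^3\}$:
$$m_k(\nu_l)=y_j^k(1-q^k)(q^k-q^{l-1})(q^k-q^{l+1}).$$
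It has mass zero and norm at most $8$. Its only negative moment is
$$m_l(\nu_l)=-(1-q^l)(1-q)^2q^{-1}(y_jq^2)^l.$$
Thus $\lambda_l=m_l(\mu_{j-1})/|m_l(\nu_l)|$ is non-negative and tends to $0$ as $l\to\infty$. Choose $l=dn_j$, with $n_j\ge j$ so large that
$$8\lambda_l\le2^{-j}\quad\text{and}\quad 8\lambda_lv^{dn_i}\le2^{-j}\Delta_{n_i}\quad(1\le i<j).$$
Then $\mu_j=\mu_{j-1}+\lambda_l\nu_l$ has the required properties, and $m_{dn_j}(\mu_j)=0$.

The $\mu_j$ converge in norm to an eventually non-negative $\mu$ of mass zero, with $m_{dn_i}(\mu)\le2^{-i}\Delta_{n_i}$. Outside $[u,v]$ this measure equals $s\delta_{x_0}$. Therefore
$$\int\varphi^{n_i}\,d\mu=m_{dn_i}(\mu)-\Delta_{n_i}<0\qquad(i\ge1),$$
and $\varphi$ is not admissible. ∎

The next two lemmas derive regularity from $(A_\tau)$.

**Lemma 3.9.** *If $(A_\tau)$ holds, then $\varphi$ is analytic on some interval $(\tau',\tau)$.*

*Proof.* The functions $p_n$ are entire. For large $n$, they satisfy $|p_n(z)|\le p_n(0)\le2$ when $\operatorname{Re}z\le0$. So $|p_{2n}-p_n^2|$ is at most $6$ in this half-plane. By (1), it is at most $4e^{-cn}$ on $[t_0,0]$.

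Put $c'=c/5$, and fix $t\in(t_0,0)$ with $h(t)>-c'$. It suffices to show that $h$ is analytic near every such $t$.

Take a disc centered at $t$ whose real diameter lies in $(t_0,0)$. In each half-disc, the harmonic measure of the diameter is at least $1/2$ at all points near $t$. The two-constants theorem [Ran95, Section 4.3] therefore gives a smaller disc $U_0$ centered at $t$, independent of $n$, on which
$$|p_{2n}-p_n^2|\le6e^{-cn/2}\le e^{-2c'n}\tag{7}$$
for all large $n$.

Choose $N$ such that (7) holds for $n\ge N$ and $p_N(t)>2e^{-c'N}$. This is possible by (1). Next choose a disc $U\subseteq U_0$ centered at $t$, with $|p_N|\ge2e^{-c'N}$ on $U$ and $h>-c'$ on $U\cap\mathbb R$.

If $n\geq N$ and $|p_n|\ge2e^{-c'n}$ on $U$, then (7) gives
$$|p_{2n}/p_n^2-1|\le\tfrac14\quad\text{and}\quad|p_{2n}|\ge3e^{-2c'n}\qquad\text{on }U.$$
By induction, this holds for all $n=2^jN$. For these $n$, let $\ell_n$ be the holomorphic logarithm of $p_n$ on $U$ that is real on $U\cap\mathbb R$. Then $|\ell_{2n}-2\ell_n|\le1$. Hence $\ell_n/n$ converges uniformly on $U$ along $n=2^jN$. The limit is holomorphic, and by (1) it equals $h$ on $U\cap\mathbb R$. ∎

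**Lemma 3.10.** *Suppose $(A_\tau)$ holds and $\varphi$ is left-analytic at $\tau$. Then $\tau$ is regular, or $\varphi$ is a monomial on some $[\tau',\tau]$ with $\tau'<\tau$.*

*Proof.* Suppose $h''(0)\le0$. We show that the weights concentrate on a single index.

Put $s=-e^{-cn/3}$ and $y=e^{nh(s)}$, so that $y\to1$ as $n\to\infty$. Taylor's formula gives $h(2s)-2h(s)\le C|s|^3$. With (1), we obtain
$$\begin{aligned}\sum_kw_{n,k}(e^{ks}-y)^2&=p_n(2s)-2yp_n(s)+y^2p_n(0)\\&\le e^{nh(2s)}-y^2+4|s|^3\ \le\ C'n|s|^3.\end{aligned}$$

Distinct numbers of the form $e^{ks}$ that exceed $1/2$ differ by at least $|s|/2$. So for large $n$, at most one index $k$ satisfies $|e^{ks}-y|<|s|/4$. Call it $k_n$, and put $k_n=0$ if there is none. The other weights sum to $O(n|s|)=O(e^{-cn/4})$. As $p_n(0)=1+O(e^{-cn})$, it follows that
$$e^{nh(t)}=e^{k_nt}+O(e^{-cn/4})\qquad(t_0\le t\le0).$$

For $t<0$ with $h(t)>-c/4$, this implies $k_nt-nh(t)\to0$. Hence $k_{n+1}-k_n\to h(t)/t$. So $h(t)/t$ is a positive integer independent of $t$, which is the second alternative. ∎

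### 3.4 Characterization of Admissible Scales

**Theorem 3.11.** *A scale is admissible if and only if it satisfies $(B)$ and, for every $\tau\in(a,b]$, condition $(A_\tau)$.*

*Proof.* Necessity was shown in Lemmas 3.7 and 3.8. For sufficiency, let $\mu\ne0$ be eventually non-negative with mass zero. Its top $\tau$ exceeds $a$.

Suppose first that $\varphi(x)=\gamma x^d$ on a left neighborhood of $\tau$. By $(B)$, this holds on $[a,\tau]$. Then $\int\varphi^n\,d\mu=\gamma^nm_{dn}(\mu)\ge0$ for large $n$.

Otherwise, take the interval $(\tau',\tau)$ from Lemma 3.9. By the identity theorem and continuity, $\varphi$ is not a monomial on any subinterval of it. By Lemma 3.10, all its points are regular. The point $\tau$ itself need not be regular, so we compare $\mu$ with a smaller measure whose top is.

Take $\theta$ from Lemma 3.3, and choose $r\in(\tau',\tau)$ with $\varphi(r)>\theta$. Let $\Lambda=\{k\in\mathbb N:|m_k(\mu)|\le r^k\}$. By Lemma 2.3 and Theorem 2.1, there is a signed measure $\nu\ne0$ on $[1,\sqrt{r/a}]$ whose moments vanish on $\Lambda$.

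The image of $\nu\otimes\nu$ under multiplication is supported in $[1,r/a]$ and has moments $m_k(\nu)^2$. These are not all zero, since polynomials are dense. Dilate this measure so that its top is $r$, and normalize its total variation to $1$. We obtain a signed measure $\sigma$ on $[a,r]$ with
$$0\le m_k(\sigma)\le r^k\quad(k\ge0),\qquad m_k(\sigma)=0\quad(k\in\Lambda).$$
By the definition of $\Lambda$, the measure $\mu-\sigma$ is eventually non-negative.

Choose $\theta_1\in(\theta,\varphi(r))$. Applying Lemma 3.6 to $\sigma$ and Lemma 3.3 to $\mu-\sigma$ gives
$$\int\varphi^n\,d\mu\ge\theta_1^n-C_{\mu-\sigma}\theta^n>0$$
for all large $n$. ∎

**Theorem 3.12.** *A scale that is analytic on $[a,b]$ is admissible if and only if it is a monomial or $\operatorname{el}_\varphi'>0$ on $(a,b]$.*

*Proof.* Monomials are admissible, and the other condition suffices by Lemma 3.6. Conversely, let $\varphi$ be admissible and not a monomial. By the identity theorem, it is not a monomial on any interval. Lemmas 3.7 and 3.10 show that every $\tau\in(a,b]$ is regular. ∎

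For a general scale, let $S_\varphi$ be the set of points of $(a,b)$ near which $\varphi$ is not analytic. Let $x_\varphi\in[a,b]$ be the largest number such that $\varphi$ is a monomial on $[a,x_\varphi]$.

**Theorem 3.13.**

1. *If $\varphi$ is admissible, then $S_\varphi$ is countable, and $\operatorname{el}_\varphi'>0$ on $(x_\varphi,b)\setminus S_\varphi$.*
2. *A set $S\subset(a,b)$ equals $S_\varphi$ for some admissible scale if and only if it is closed in $(a,b)$ and contains no infinite strictly increasing sequence.*

*Proof.* Let $\varphi$ be admissible. The set $S_\varphi$ is closed in $(a,b)$ by definition. By Lemmas 3.7 and 3.9, each $\tau\in(a,b]$ is the right endpoint of an open interval that misses $S_\varphi$. This excludes strictly increasing sequences. The intervals belonging to different points of $S_\varphi$ are disjoint, so $S_\varphi$ is countable.

At a point $\tau\in(x_\varphi,b)\setminus S_\varphi$, condition $(B)$ excludes the second alternative of Lemma 3.10. So $\tau$ is regular.

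Conversely, enumerate a set $S=\{s_1,s_2,\dots\}$ as in part 2; it is countable by the same argument. Put
$$\varphi(x)=\exp\Bigl(x+\sum_j2^{-j}\max(x-s_j,0)\Bigr).$$
This scale is analytic outside $S$ and is not differentiable at any point of $S$. On a left neighborhood of each $\tau\in(a,b]$, it has the form $\gamma e^{\lambda x}$ with $\lambda\ge1$. So every such $\tau$ is regular, and $\varphi$ is admissible. ∎

**Example 3.14.** ***Admissible and inadmissible scales.*** The first four statements follow from Theorem 3.12.

1. The shift $x+c$, with $c>-a$, is admissible exactly if $c\ge0$.
2. For $\lambda>0$, the power $x^\lambda$ is admissible exactly if $\lambda\in\mathbb N$. The scales $e^{\lambda x}$ and $x^\lambda+c$, with $c>0$, are always admissible.
3. No scale of the form $c+\log x$ is admissible.
4. On $[e^{-1/2},e^{1/2}]$, the scale $x\exp((\log x)^4)$ has strictly increasing elasticity. It is nevertheless not admissible, since $\operatorname{el}_\varphi'(1)=0$.
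5. The scale $2-\sqrt{1-x/b}$ has a power series with non-negative coefficients that converges uniformly on $[0,b]$. Thus all $D_n(\tau)$ vanish, and the scale is admissible by Theorem 3.11. It is not left-analytic at $b$, so $(A_\tau)$ is strictly weaker than regularity even when no monomial pieces occur.

**Corollary 3.15.** *Let $u$ be a utility function that is analytic on $[a,b]$ with $u'>0$. Some translate $u+C$ is an admissible scale if and only if the relative risk aversion $-xu''(x)/u'(x)$ is less than $1$ throughout $[a,b]$.*

*Proof.* The stated condition says that $(xu')'>0$. The derivative of $\operatorname{el}_{u+C}$ has the sign of $(xu')'(u+C)-x(u')^2$. Under the condition, this is positive for large $C$. Conversely, admissibility makes it non-negative on $[a,b]$, which forces $(xu')'>0$. ∎

**Corollary 3.16.** *A scale $\varphi$ and its inverse on $[\varphi(a),\varphi(b)]$ are both admissible if and only if $\varphi(x)=\gamma x$ for some $\gamma>0$.*

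*Proof.* Suppose both are admissible and $x_\varphi<b$. Choose $x\in(x_\varphi,b)\setminus S_\varphi$. The elasticity is non-negative near $x$ and has positive derivative at $x$, so $\varphi'(x)>0$. Hence $\varphi^{-1}$ is analytic near $\varphi(x)$. Its elasticity $1/(\operatorname{el}_\varphi\circ\varphi^{-1})$ has negative derivative there, contradicting Lemmas 3.7 and 3.10.

So $\varphi(x)=\gamma x^d$, and Theorem 3.12 applied to the inverse gives $d=1$. The converse is clear. ∎

## 4 Can a Change of Scale Reverse a Preference?

An inadmissible scale destroys some preference. This may mean that two distributions become incomparable, or that their order is reversed. We first allow arbitrary scales. Let $F_P$ denote the distribution function of $P$.

**Theorem 4.1.** *Let $P\ne Q$ in $\mathcal D_{[a,b]}$, and let $\tau$ be the top of $Q-P$. If $F_P\ge F_Q$ on a left neighborhood of $\tau$, then $\varphi P\prec\varphi Q$ for every scale. Otherwise $\varphi Q\prec\varphi P$ for some scale.*

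*Proof.* Put $T=F_P-F_Q$. Since scales are injective and the order is antisymmetric, it suffices to prove the weak relations.

In the first case, there is $x_0$ with $T(x_0)>0$ and $T\ge0$ on $[x_0,\infty)$. This property is preserved by every scale, and it implies dominance in the tail order by [BEW22, Proposition 7].

In the second case, right-continuity gives points $a=v_0<u_1<v_1<u_2<\dots$ converging to $\tau$, and numbers $g_j\in(0,1]$, with $T\le-g_j$ on $[u_j,v_j]$. Put $\varphi(a)=1$. Let $\varphi$ increase linearly by $g_j2^{-j}$ on $[v_{j-1},u_j]$, and by $2^{-j}$ on $[u_j,v_j]$. Extend it continuously, with slope $1$ beyond $\tau$. For $n\ge1$,
$$\int\varphi^n\,d(Q-P)=\int_a^\tau T\,d(\varphi^n).$$
The interval $[v_{j-1},u_j]$ contributes at most $n\varphi(u_j)^{n-1}g_j2^{-j}$. The interval $[u_j,v_j]$ contributes at most the negative of this number. So $\varphi Q\preccurlyeq\varphi P$. ∎

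Thus the sufficient condition of [BEW22] describes exactly the preferences that hold on every scale. If only analytic scales with positive derivative are allowed, no reversal is possible.

**Theorem 4.2.** *Write $P\sqsubseteq Q$ if $\varphi P\preccurlyeq\varphi Q$ for some scale $\varphi$ that is analytic on $[a,b]$ with $\varphi'>0$. Then $\sqsubseteq$ is a partial order on $\mathcal D_{[a,b]}$. In particular, no such scale reverses a strict tail-order preference.*

*Proof.* Let $\varphi_1,\varphi_2$ be two such scales, and put $\psi(x)=\exp(x^M)$. The analytic scale $\psi\circ\varphi_i^{-1}$ has elasticity $Mx^M/\operatorname{el}_{\varphi_i}(x)$ at the point $\varphi_i(x)$. For large $M$, this has positive derivative for $i=1,2$. By Theorem 3.12, both compositions are then admissible.

Consequently, $\varphi_1P\preccurlyeq\varphi_1Q$ and $\varphi_2Q\preccurlyeq\varphi_2R$ imply $\psi P\preccurlyeq\psi Q\preccurlyeq\psi R$. This proves transitivity, and taking $R=P$ proves antisymmetry. Reflexivity is clear. ∎

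**Example 4.3.** ***Two discrete distributions whose order is reversed by a $C^\infty$ diffeomorphism of $[a,b]$.***

Put $t_j=-1/j$, $\varepsilon_j=j^{-10}$ and $\eta_j=j^{-j}$. Choose $j_0\ge2$ so large that the intervals $[t_j-j\varepsilon_j,\,t_j+\varepsilon_j]$, $j\ge j_0$, are disjoint and lie in $(\log(a/b),0)$. Take a smooth function $\omega$ supported in $(-1,1)$ with $\omega(0)=1$, and define
$$\varphi(be^t)=be^{h(t)},\qquad h(t)=t-\sum_{j\ge j_0}\eta_j\,\omega\Bigl(\frac{t-t_j}{\varepsilon_j}\Bigr).$$
Since $\sum_j\eta_j\varepsilon_j^{-N}<\infty$ for every $N$, the map $\varphi$ is smooth. It tends to the identity in $C^\infty$ as $j_0\to\infty$. For large $j_0$ it is therefore a diffeomorphism of $[a,b]$.

Let
$$\mu=\sum_{j\ge j_0}4^{-j}\sum_{i=0}^j(-1)^i\binom ji\,\delta_{b\exp(t_j-i\varepsilon_j)}.$$
This is a finite signed measure of mass zero. For $k\ge1$,
$$b^{-k}m_k(\mu)=\sum_{j\ge j_0}4^{-j}e^{-k/j}(1-e^{-k\varepsilon_j})^j>0.$$
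The map $\varphi$ moves only the atoms with $i=0$, so
$$b^{-k}\int\varphi^k\,d\mu=\sum_{j\ge j_0}4^{-j}e^{-k/j}\Bigl[(1-e^{-k\varepsilon_j})^j-(1-e^{-k\eta_j})\Bigr].$$
The bracket is always at most $1$. For $1\le k\le j^8$, it is at most $\eta_j^2-\eta_j/2\le-\eta_j/4$.

For large $k$, let $J$ be the least integer with $J^8\ge k$. The last sum is then at most
$$e^{-k/(J-1)}-4^{-J-1}J^{-J}e^{-k/J}.$$
This is negative for large $k$, because $k/(J-1)-k/J>(J-1)^7/J$. Writing $\mu$ as a positive multiple of $Q-P$, with $P,Q$ discrete, we obtain $P\prec Q$ and $\varphi Q\prec\varphi P$. ∎

## 5 Nash Equilibria of Rescaled Games

Let $G$ be the mixed extension of a finite game with payoffs in $\mathcal D_{[a,b]}$, where each player uses the tail order or its reverse. As in [Bür21], a profile is a Nash equilibrium if each player weakly prefers it to every unilateral deviation. Let $\varphi G$ be the game obtained by applying the scale $\varphi$ to all payoff distributions.

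**Corollary 5.1.** *Let $\varphi$ be a scale.*

1. *Every Nash equilibrium of every such $G$ is one of $\varphi G$ if and only if $\varphi$ satisfies the conditions of Theorem 3.11.*
2. *The games $G$ and $\varphi G$ have the same Nash equilibria for every $G$ if and only if $\varphi(x)=\gamma x$ for some $\gamma>0$.*
3. *If $\varphi$ is analytic on $[a,b]$ with $\varphi'>0$, then no unilateral deviation from a Nash equilibrium of $G$ is strictly profitable in $\varphi G$.*

*Proof.* Taking images commutes with mixtures, so admissible scales preserve equilibria. Conversely, let $P\preccurlyeq Q$, and consider a single maximizing player who chooses between $P$ and $Q$. Choosing $Q$ is an equilibrium. It remains one after rescaling only if $\varphi P\preccurlyeq\varphi Q$. This proves part 1.

Part 2 follows from part 1 and Corollary 3.16. Part 3 follows from Theorem 4.2. ∎

## 6 Conclusion

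The full tail order on a compact interval of positive losses determines the loss scale up to the choice of unit. A much larger class of scales retains all existing preferences, and every member of this class is analytic outside a countable set. Analytic scales with positive derivative never produce opposite strict preferences, but smooth scales can.

These effects require distribution functions that cross infinitely often. By Theorem 4.1, they do not arise for finitely supported distributions or for the piecewise polynomial densities of [RKS+21]. Our proofs use compact support, and the corresponding question for unbounded losses is not addressed here.
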